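\documentclass{llncs}
\usepackage{amsmath,amssymb,listings}
\usepackage[hidelinks]{hyperref}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\til}{\tilde}
\newcommand{\nil}{\mathbf 0}
\newcommand{\pr}{\m{pr}}
\newcommand{\call}[2]{#1\langle #2\rangle}
\newcommand{\cond}[3]{\m{if}\,#1\,\m{then}\,#2\,\m{else}\,#3}
\newcommand{\act}{\triangleright}
\newcommand{\wt}[1]{\lVert #1\rVert}
\newcommand{\smallpar}[1]{\smallskip\noindent\textbf{\textit{#1.}}}

\begin{document}
\pagestyle{plain}

\title{A Characterisation of the Dynamic Networks that Have a Procedural Choreography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A choreography describes a network of communicating processes by a single global
program. For finite-state networks with a fixed set of processes, lock-freedom
is known to be enough for such a program to exist. When processes can start
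other processes and exchange their names, existing extraction methods fail
already on parallel merge sort.

We determine which synchronous networks of tail-recursive processes, with
spawning and name passing, are described by a procedural choreography whose
procedures may return process names. They are exactly the networks that can be
scheduled fairly with bounded \emph{waist}: every stretch of an execution has a
moment at which only boundedly many of its participants are alive. Auxiliary
processes, auxiliary messages and infinite-state control do not enlarge this
class.

The proof gives an extraction procedure that succeeds on every network in the
class, although membership is undecidable. For tail-recursive choreographies we
obtain a criterion on individual executions: each can be extended and reordered
so that boundedly many processes are alive throughout.
\end{abstract}

\section{Introduction}\label{sec:intro}

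Choreographic programming~\cite{M23} and multiparty session types~\cite{HYC16}
prevent communication errors by deriving the code of all processes from one
global description. A developer who adopts them needs to know which correct
systems can still be written.

For a fixed set of finite-state processes communicating synchronously, nothing
is lost. Lock-freedom, or a closely related liveness property, guarantees that a
global type~\cite{GHH21,PY26} or a choreography~\cite{AMMP26} exists. The
constructions follow a fair schedule of the network and close a loop when a
state repeats.

Cruz-Filipe and Montesi~\cite{CM16} took choreographies beyond this setting.
Their Procedural Choreographies (PC) have general recursion, procedures with
process parameters, process spawning and name mobility. They demonstrate the
expressivity of PC by examples, and ask about topologies such as hypercubes and
butterflies. To our knowledge, the networks that such a language can describe
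have not been characterised. The closest result is the extraction algorithm of
Kj{\ae}r, Cruz-Filipe and Montesi~\cite{KCM22}, which closes a loop when a state
repeats up to renaming. It therefore needs a bound on the number of processes
that are alive together.

Without that bound, networks are Turing powerful and states need not repeat.
Lock-freedom is no longer sufficient, and neither is a simple topology.

\begin{example}\label{ex:intro}
In parallel merge sort, each worker runs the following code.
\begin{lstlisting}
W(me,up) = up?id; if is_small then up!*
  else start q1 |> W<q1,me>; start q2 |> W<q2,me>;
       q1!split1; q2!split2; q1?id; q2?merge; up!*
\end{lstlisting}
Arbitrarily many workers can be alive together. Yet, if we schedule them depth
first, every stretch of the execution has a narrow point. At the moment when the
recursion is shallowest, all but a few of the workers that act in the stretch
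have either terminated or not been started.

Now consider a process that starts a successor, which may start its own
successor, and so on. The last process sends an acknowledgement back along the
chain, and the first then sends a shutdown message down the chain. This network
is lock-free and its topology is a path. But every process takes part in the
acknowledgement, and every process is alive during all of it.
\end{example}

Merge sort has a choreography, and the chain has none. We prove that the absence
of narrow points is the only obstacle, once procedures are allowed to return the
names of processes that they have started.

\subsection{Contributions}

\smallpar{Characterisation}
We define schedules of networks (\S~\ref{sec:net}) and add parameterised exits
to the procedures of PC (\S~\ref{sec:epc}). A network has a choreography in the
resulting language if and only if it has a schedule of finite waist
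(Theorem~\ref{thm:main}). The schedule is arbitrary and need not be computable.
The choreography is finite and performs no auxiliary actions.

\smallpar{Limits of expressivity}
The same theorem shows that networks outside this class cannot be recovered by
adding helper processes, messages or data. We also show that no program builds
hypercubes or butterflies of all dimensions (Proposition~\ref{prop:tw}).

\smallpar{Complete extraction}
We give a procedure that finds a choreography whenever one exists, and that
always terminates when given a bound on the waist (Theorem~\ref{thm:extract}).
Termination cannot be guaranteed without a bound, and no complete procedure
exists if processes may use general recursion (Theorem~\ref{thm:undec}).

\smallpar{Tail recursion}
We characterise the networks that have a tail-recursive choreography, the target
of~\cite{KCM22}, without reference to schedules (Theorem~\ref{thm:tail}).

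\section{Networks and Schedules}\label{sec:net}

\smallpar{Syntax}
As in~\cite{KCM22}, we use the tail-recursive fragment of the process calculus
of~\cite{CM16}. Behaviours are given by
\begin{align*}
B ::={}& q!e;B \mid p?f;B \mid q\oplus l;B \mid p\&\{l_i:B_i\}_{i\in I}
         \mid q!!r;B \mid p?r;B\\
 \mid{}& \m{start}\ q\act B';B \mid \cond{e}{B_1}{B_2}
         \mid \call X{\til p} \mid \nil .
\end{align*}
The first six forms send and receive values, labels and names. Term $p?r;B$
binds $r$ in $B$, and a start binds $q$ in $B'$ and $B$. There are finitely many
definitions $X(\til q)=B$, where $B$ is not a call and has its free names
in~$\til q$.

A \emph{network} is a finite parallel composition of processes $p\act B$ with
distinct names. We unfold calls and delete terminated processes immediately. We
write $\pr(M)$ for the set of processes of $M$, which we call \emph{alive} in
$M$, and $|M|$ for their number. The \emph{names} of $M$ also include those that
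are free in its behaviours.

\smallpar{Semantics}
As usual in extraction~\cite{CLM17,KCM22}, we ignore data: $e$ and $f$ are
uninterpreted, and a conditional may take either branch. The following
transitions apply in any parallel context.
{\small
\begin{align*}
p\act q!e;B \mid q\act p?f;B'
 &\xrightarrow{p.e\to q.f} p\act B\mid q\act B'\\
p\act q\oplus l_j;B \mid q\act p\&\{l_i:B_i\}_{i\in I}
 &\xrightarrow{p\to q[l_j]} p\act B\mid q\act B_j \qquad (j\in I)\\
p\act q!!r;B \mid q\act p?x;B'\mid r\act p?y;B''
 &\xrightarrow{p:q\leftrightarrow r} p\act B\mid q\act B'[r/x]\mid r\act B''[q/y]\\
p\act (\m{start}\ q\act B';B)
 &\xrightarrow{p\ \m{start}\ q} p\act B\mid q\act B'\\
p\act\cond e{B_1}{B_2}
 &\xrightarrow{p.e:i} p\act B_i \qquad (i=1,2)
\end{align*}}%
Labels are called \emph{actions}. The at most three processes named in an action
are its \emph{participants}, and we say that they \emph{act} in it. A \emph{run}
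of $M$ is a finite sequence of actions that $M$ can perform. A started name is
bound in whatever follows its start. We work up to $\alpha$-conversion and choose
such names apart from all others under discussion.

A \emph{move} of $M$ is an occurrence in $M$ of the left-hand side of a rule. A
conditional has two \emph{outcomes}, and every other move has one. We rely on
three properties, which are immediate from the definitions.
\begin{description}
\item[Locality.] A transition depends on, and changes, only its participants.
Transitions are preserved by \emph{renamings}, that is, permutations of names.
\item[Determinacy.] Each process belongs to at most one move, because every input
names its sender.
\item[Finiteness.] Fix the text of an initial network and its definitions. We
regard a behaviour as a position in this text together with a tuple of values
for its free names. For each $n$, there are then finitely many networks with at
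most $n$ processes up to renaming, and they can be listed.
\end{description}

Two actions, or sequences of actions, are \emph{independent} if they share no
participant. We write $u\approx w$ if $u$ is obtained from $w$ by swapping
adjacent independent actions, and $u\sqsubseteq w$ if $uv\approx w$ for
some~$v$. A network is \emph{lock-free} if every process alive after a run acts
in some continuation of that run.

\begin{definition}[Schedule]
A \emph{schedule} of $N$ is a possibly infinite tree of networks with root $N$
such that:
\begin{itemize}
\item the edges leaving an inner node are the outcomes of one of its moves;
\item (fairness) every process alive at a node acts on some path from that node.
\end{itemize}
\end{definition}
A schedule chooses who moves next, but has no control over conditionals. Its
leaves are its empty networks. Paths are always finite, and $M_v$ denotes the
network at node $v$. Schedules adapt the fairly lock-free reduction trees
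of~\cite{AMMP26}.

\section{Procedural Choreographies with Exits (ePC)}\label{sec:epc}

\smallpar{Syntax}
An \emph{exit} is a hole in the sense of~\cite{CM16} that occurs in tail position
and takes process parameters.
\begin{align*}
\eta &::= p.e\to q.f \mid p\to q[l] \mid p\ \m{start}\ q \mid p:q\leftrightarrow r\\
C &::= \eta;C \mid \cond{p.e}{C_1}{C_2}
   \mid \call X{\til p}\ \m{with}\ \{h_i(\til x_i)\mapsto C_i\}_i
   \mid \call h{\til p} \mid \nil
\end{align*}
A \emph{program} has a main choreography and finitely many procedures
$X(\til q)=C$. Each procedure has finitely many exits of fixed arities, and each
call supplies a \emph{handler} for all of them. A procedure body begins with an
action or a conditional, has its free names among its parameters, and invokes
only its own exits. The main choreography invokes no exit. Starts and handlers
bind names, and we assume that no binder shadows another name.

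The \emph{width} of a program is the largest number of names in scope at a point
of its text. The free names of the main choreography count as being in scope
there. A program is \emph{tail-recursive} if it has no exits.

\smallpar{Semantics}
A program runs on a stack of frames. Each frame holds a term and an environment
for the names in scope, and the top frame performs actions and conditionals. A
call pushes a frame for the body, whose environment holds only the arguments. An
exit $\call h{\til p}$ pops the top frame, and the caller continues with its
handler for $h$, adding the returned names to its environment. Term $\nil$ stops
the program. The environment of a frame never loses a name.

Exits shorten the stack and calls are followed by an action, so the machine
cannot run silently forever. A program thus unfolds into a \emph{tree}, whose
edges are labelled by actions and which branches at conditionals. To account for
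implicit parallelism, we define the \emph{runs} of the program to be all
$u\sqsubseteq w$, where $w$ is a path from the root of this tree.

\begin{definition}
A program is a \emph{choreography for} $N$ if $N$ is lock-free and the two have
the same runs.
\end{definition}

\begin{example}\label{ex:exit}
The last member of a chain starts a process \lstinline{z}, which is then handed
back along the chain.
\begin{lstlisting}
Down(p) = if p.more
  then p start q;
       Down<q> with { h(z) => q -> z[up]; q: z <-> p; h<z> }
  else p start z; h<z>

main = Down<p> with { h(z) => p -> z[stop]; 0 }
\end{lstlisting}
In the corresponding network, each member either starts \lstinline{z} or receives
its name from a successor. It then selects \lstinline{up} and introduces
\lstinline{z} to its parent, except that the first member selects
\lstinline{stop}. This network has one schedule, which is the tree of the program.
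\end{example}

To translate PC into ePC, inline empty procedures and copy the continuation of
each conditional into its branches. Then give each procedure one exit $h$ without
parameters, invoked where its body ends, and read $\call X{\til p};C$ as
$\call X{\til p}\ \m{with}\ \{h()\mapsto C\}$.

\begin{proposition}\label{prop:pc}
Suppose that $N$ can terminate after every run. If a well-typed PC program is
bisimilar to $N$, with data ignored and steps labelled by actions, then its
translation is a choreography for $N$. No PC program is bisimilar to the network
of Example~\ref{ex:exit}.
\end{proposition}

All proofs are in the Appendix.

\section{Expressivity and Waist}\label{sec:waist}

\begin{definition}[Waist]
Let $M_0\xrightarrow{a_1}\cdots\xrightarrow{a_n}M_n$ be a \emph{segment} of a
schedule, that is, a path starting at any node. Let $P$ be the set of
participants of $a_1,\dots,a_n$. The \emph{waist} of the segment is
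\[\min_{0\le i\le n}|P\cap\pr(M_i)| .\]
The waist of the schedule is the supremum of the waists of its segments.
\end{definition}

A \emph{generalised program} may have infinitely many procedures and exits, but
must have finite width.

\begin{theorem}[Characterisation]\label{thm:main}
For every network $N$, the following are equivalent.
\begin{enumerate}
\item $N$ has a choreography.
\item $N$ has a schedule whose paths are all subsequences of paths of one
generalised program.
\item $N$ has a schedule of finite waist.
\end{enumerate}
\end{theorem}

Condition 2 asks very little of the program. It may use extra processes and
messages, guess the future with extra conditionals, and have paths unrelated
to $N$. Its procedures may take and return arbitrary data other than names. By
the theorem, all of these can be eliminated.

The chain of Example~\ref{ex:intro} has a single schedule. An acknowledgement
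through $n$ processes is a segment of waist $n$, so this network satisfies none
of the conditions. The next example shows that condition 3 cannot be checked one
execution at a time.

\begin{example}\label{ex:stacks}
Processes $p$ and $r$ each keep a stack of helper processes. The owner knows the
top helper, and each helper knows the one below it. Independently, each owner
pushes as many helpers as it chooses. The owners then synchronise, and a
conditional decides which stack is emptied first. The other is emptied afterwards.

Every complete run can be reordered to have waist bounded by a constant: fill
first the stack that is emptied last. However, take any schedule and let both
stacks grow to height $2n$. Consider the first moment at which a stack has height
$n$, and let the later conditional select that stack. Take the segment from this
moment until that stack is empty. Its participants include the lowest $n$ helpers
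of the selected stack, which are alive up to the conditional. They also include
the highest $n$ helpers of the other stack, which are alive from the conditional
on. The segment has waist at least $n$, so the network has no choreography.
\end{example}

\smallpar{Topologies}
The \emph{graph} of a path of a program joins any two free names of the main
choreography, and any two participants of an action. It contains the connection
graph of~\cite{CM16}.

\begin{proposition}\label{prop:tw}
The graph of every path of a generalised program of width $m$ has treewidth less
than $m$. Hence no such program builds hypercubes, or butterflies, of unbounded
dimension.
\end{proposition}

\section{Synthesising Choreographies}\label{sec:extract}

The substantial implication in Theorem~\ref{thm:main} is from 3 to 1. Its proof
is effective.

\begin{theorem}[Complete extraction]\label{thm:extract}
There is an algorithm that, given $N$ and $k$, either outputs a choreography for
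$N$ or correctly reports that $N$ has no schedule of waist at most $k$. Running it
for $k=1,2,\dots$ finds a choreography for every network that has one.
\end{theorem}

The construction makes a procedure call last until the number of live processes
first falls below its value at the call. A bound on the waist implies that
\emph{each execution} of such a call involves few of the processes that existed
before it. This is not yet enough. Different outcomes of conditionals may lead
the schedule to different old processes, unboundedly many in total, whereas a
call must receive its arguments in advance.

We therefore change the schedule. We classify tuples of old processes into
finitely many types, which record their local states, the results that the caller
would accept from them, and the ways in which the tuple can be extended. We then
replay the call on a bounded set of representatives (Lemma~\ref{lem:shrink}).
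Only finitely many kinds of call remain, and they become the procedures. Marks
and a rank argument ensure that the new schedule is still fair.

Two restrictions in Theorem~\ref{thm:extract} are necessary.

\begin{theorem}\label{thm:undec}
\begin{enumerate}
\item It is undecidable whether a network has a choreography, even for lock-free
networks without conditionals or introductions.
\item If behaviours may contain calls that are not in tail position, then the set
of networks with a choreography is not recursively enumerable, even for two
processes and no spawning.
\end{enumerate}
\end{theorem}

\section{Tail Recursion}\label{sec:tail}

For tail-recursive choreographies, the phenomenon of Example~\ref{ex:stacks}
disappears. Call a run \emph{$k$-small} if every network along it has at most $k$
processes.

\begin{theorem}\label{thm:tail}
A lock-free network $N$ has a tail-recursive choreography if and only if there
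is a $k$ such that every run $u$ of $N$ satisfies $u\sqsubseteq z$ for some
$k$-small run $z$ of $N$.
\end{theorem}

The run $z$ may be chosen knowing the outcomes of all conditionals. The proof
gives a schedule that lacks this knowledge and keeps at most $k2^{k-1}$ processes
alive.

Networks without spawning satisfy the criterion trivially. Merge sort does not,
because a worker acts only while all its ancestors are alive. It is therefore
out of reach of every extraction method that produces tail-recursive
choreographies, while Theorem~\ref{thm:extract} applies to it.

\section{Discussion, Open Problems and Related Work}\label{sec:related}

\smallpar{Extraction and completeness}
The completeness theorems of~\cite{GHH21,PY26,AMMP26} concern a fixed set of
finite-state processes. The algorithm of~\cite{CLM17} introduced the marking of
processes that we use for fairness, and~\cite{KCM22} added spawning and the
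identification of states up to renaming. Theorem~\ref{thm:tail} determines the
reach of their target language, and Theorems~\ref{thm:main}
and~\ref{thm:extract} go beyond it. Unlike~\cite{PY26,AMMP26}, we do not prove
that the extracted program is accepted by an endpoint projection. It is
realisable, since the given network implements it.

\smallpar{Implicit parallelism}
We close paths under all swaps of independent actions, as is common for global
types~\cite{LSWZ23}. The inductive rules of~\cite{CM16,AMMP26} allow fewer swaps
across loops, and we do not claim bisimilarity under those rules. In the other
direction, PC lets an action overtake a call that can never return. It can thus
describe unboundedly many independent components that run forever, which ePC
cannot. This is why Proposition~\ref{prop:pc} assumes that termination remains
possible. Our theorems make no such assumption. We leave open their extension to
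a construct that detaches such components, and to asynchronous communication.

\smallpar{Richer languages}
Lists of process parameters~\cite{CM16,CM16a}, and the closures and first-class
names of~\cite{SZHC26}, let one frame hold unboundedly many names. Our
impossibility results do not apply to them. They explain why features of this
kind are needed for patterns such as the butterfly.

\smallpar{Message sequence charts}
Grammars for charts with process creation were introduced in~\cite{LMM02}, where
their tree structure yields decidable model checking.
Proposition~\ref{prop:tw} rests on the same observation. Implementability of
related specifications is studied in~\cite{BCHKS13}. These works start from the
global description, whereas we start from the network. The condition in
Theorem~\ref{thm:tail} is an analogue, for processes, of existentially bounded
channels~\cite{GKM06}. Scheduling with bounded buffers against uncontrolled
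conditionals is studied in~\cite{DGTY10}.

\smallpar{Context-free structure}
Theorem~\ref{thm:main} is in the spirit of the Muller--Schupp
theorem~\cite{MS83}, whose proof derives a geometric condition from a
context-free grammar. The waist was suggested by Manning's bottleneck
property~\cite{Man05}. Describing a call by its acceptable results is familiar
from pushdown games~\cite{W01}, and our types are those of
Ehrenfeucht--Fra{\"\i}ss\'e games~\cite{EF95}. They bound the number of
parameters by a tower of exponentials of height linear in the waist. We do not
know whether an elementary bound holds.

\begin{thebibliography}{99}
\bibitem{AMMP26} M.~Acclavio, G.~Manara, F.~Montesi, M.~Peressotti. Two sides of
the same proof: extraction and projection in choreographic programming.
arXiv:2610.29736, 2026.
\bibitem{BCHKS13} B.~Bollig, A.~Cyriac, L.~H\'elou\"et, A.~Kara, T.~Schwentick.
Dynamic communicating automata and branching high-level MSCs. In \emph{LATA}, 2013.
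\bibitem{CLM17} L.~Cruz-Filipe, K.~S.~Larsen, F.~Montesi. The paths to
choreography extraction. In \emph{FoSSaCS}, 2017.
\bibitem{CM16} L.~Cruz-Filipe, F.~Montesi. A language for the declarative
composition of concurrent protocols. arXiv:1602.03729, 2016.
\bibitem{CM16a} L.~Cruz-Filipe, F.~Montesi. Choreographies in practice. In
\emph{FORTE}, 2016.
\bibitem{DGTY10} P.~Darondeau, B.~Genest, P.~S.~Thiagarajan, S.~Yang.
Quasi-static scheduling of communicating tasks. \emph{Inf.\ Comput.} 208, 2010.
\bibitem{EF95} H.-D.~Ebbinghaus, J.~Flum. \emph{Finite Model Theory}. Springer, 1995.
\bibitem{ELS14} J.~Esparza, M.~Luttenberger, M.~Schlund. A brief history of
Strahler numbers. In \emph{LATA}, 2014.
\bibitem{F76} E.~P.~Friedman. The inclusion problem for simple languages.
\emph{Theor.\ Comput.\ Sci.} 1, 1976.
\bibitem{GKM06} B.~Genest, D.~Kuske, A.~Muscholl. A Kleene theorem and model
checking algorithms for existentially bounded communicating automata.
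\emph{Inf.\ Comput.} 204, 2006.
\bibitem{GHH21} R.~van Glabbeek, P.~H\"ofner, R.~Horne. Assuming just enough
fairness to make session types complete for lock-freedom. In \emph{LICS}, 2021.
\bibitem{HYC16} K.~Honda, N.~Yoshida, M.~Carbone. Multiparty asynchronous session
types. \emph{J.~ACM} 63, 2016.
\bibitem{KCM22} B.~A.~Kj{\ae}r, L.~Cruz-Filipe, F.~Montesi. From infinity to
choreographies: extraction for unbounded systems. arXiv:2207.08884, 2022.
\bibitem{LMM02} M.~Leucker, P.~Madhusudan, S.~Mukhopadhyay. Dynamic message
sequence charts. In \emph{FSTTCS}, 2002.
\bibitem{LSWZ23} E.~Li, F.~Stutz, T.~Wies, D.~Zufferey. Complete multiparty
session type projection with automata. In \emph{CAV}, 2023.
\bibitem{Man05} J.~F.~Manning. Geometry of pseudocharacters.
\emph{Geom.\ Topol.} 9, 2005.
\bibitem{M23} F.~Montesi. \emph{Introduction to Choreographies}. Cambridge
University Press, 2023.
\bibitem{MS83} D.~E.~Muller, P.~E.~Schupp. Groups, the theory of ends, and
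context-free languages. \emph{J.\ Comput.\ Syst.\ Sci.} 26, 1983.
\bibitem{PY26} K.~Pischke, N.~Yoshida. Top-down = bottom-up: sound and complete
characterisations of liveness by multiparty global protocols.
\emph{Proc.\ ACM Program.\ Lang.} 10 (OOPSLA2), Article 406, 2026.
\bibitem{SZHC26} A.~Samuelson, Z.~Zou, A.~K.~Hirsch, E.~Cecchetti. Step in tine:
forking processes in functional choreographies. arXiv:2605.23031, 2026.
\bibitem{W01} I.~Walukiewicz. Pushdown processes: games and model-checking.
\emph{Inf.\ Comput.} 164, 2001.
\end{thebibliography}

\appendix
\section{Auxiliary definitions and proofs}

\subsection{Runs and schedules}

\begin{lemma}[Commutation]\label{lem:comm}
Let $u$ be a run of $M$.
\begin{enumerate}
\item Every $u'\approx u$ is a run of $M$ and reaches the same network. If $z$ is
a run of $M$ independent of $u$, then $zu$ is a run of $M$.
\item If $\mu$ is a move of $M$, then either no process of $\mu$ acts in $u$, or
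$u\approx au'$ for an outcome $a$ of $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from locality. For part 2, let $a$ be the first action of $u$ that
involves a process of $\mu$. Until then $\mu$ remains a move, so $a$ is one of
its outcomes by determinacy. No earlier action involves a participant of~$a$. \qed
\end{proof}

\begin{lemma}[Adequacy]\label{lem:adequacy}
A program is a choreography for $N$ if and only if its tree, labelled with the
networks reached from $N$, is a schedule of $N$.
\end{lemma}
\begin{proof}
Suppose that the tree is a schedule. Runs of the program are runs of $N$ by
Lemma~\ref{lem:comm}. For the converse, we show that every run $u$ of any $M_v$
satisfies $u\sqsubseteq w$ for a path $w$ from $v$, by induction on the length
of~$u$.

Let $u$ be nonempty. By fairness, some path from $v$ reaches a node whose move
contains a process that acts in $u$. Let $z$ be this path up to the first such
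node. Then $z$ is independent of $u$, so $u$ is a run from that node, and
$u\approx au'$ for an outcome $a$ of its move. By induction, $u'y\approx z'$ for
some $y$ and some path $z'$ from the child reached by $a$. Thus
$zaz'\approx zuy\approx uzy$.

For lock-freedom, let $p$ be alive after a run $u$ of $N$, and let $uy\approx w$
for a path $w$. Either $p$ acts in $y$, or it is alive after $w$ and acts later
by fairness.

Now suppose that the program is a choreography for $N$. Its paths are runs of
$N$, so the edges leaving each inner node are the outcomes of a move. Let $p$ be
alive after a path $w$. By lock-freedom there is a run $wy$ with $p$ acting in
$y$, and $wy\sqsubseteq z$ for some path $z$. If $w$ is nonempty, the first
actions of $w$ and $z$ leave the same node, so they share a participant. Swaps
preserve the order of that participant's actions, so the two actions are equal.
Cancelling them and repeating gives $z=wz'$ with $y\sqsubseteq z'$. Hence $p$
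acts in $z'$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:pc}]
The paths of the translation are the in-order executions of the PC program. By
bisimilarity, each inner node of its tree performs a move of the network reached.
At a leaf that network cannot move, so it is empty, since it can terminate.

For fairness, take a node $v$ and a terminating run $u$ of $M_v$. Every process of
$M_v$ acts in $u$. If $v$ is an inner node, Lemma~\ref{lem:comm} therefore gives
$u\approx au'$ for an edge $a$ leaving $v$. By induction on the length of $u$, a
leaf is reachable from $v$. Lemma~\ref{lem:adequacy} now applies.

For the last claim, consider a program of width $m$ whose exits have no
parameters. A started process $z$ acts only while the frame that started it is on
the stack. During that time, every name older than $z$ in that frame or above it
was already in that frame when $z$ was started. So $z$ interacts with at most $m$
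older processes. In Example~\ref{ex:exit} it interacts with arbitrarily many. \qed
\end{proof}

\subsection{Consequences of finite width}

\begin{lemma}[Necessity]\label{lem:nec}
If the paths of a schedule are subsequences of paths of a generalised program of
width $m$, then the schedule has waist at most $m$.
\end{lemma}
\begin{proof}
Take a nonempty segment $s$ and the path from the root that ends with it. By
repeated use of fairness, extend this path until every process alive at the end
of $s$ has acted again. Embed the extended path in a path of the program.

Consider the machine configurations from just before the first action of $s$ to
just after its last. Let $\gamma$ be one with the shortest stack, and let
$\varphi$ be its top frame. Then $\varphi$ is on the stack in all these
configurations. Let $M$ be the network of the segment after those of its actions
that precede $\gamma$. It suffices to show that every participant $p$ of $s$ that
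is alive in $M$ lies in the environment of $\varphi$ at~$\gamma$.

The name $p$ is initial or was started before $\gamma$, and it acts after
$\gamma$. A name that leaves the stack never returns, so $p$ is on the stack at
$\gamma$. Suppose that it occurs below $\varphi$. Those frames have not changed
since $\varphi$ was pushed, so $p$ is older than $\varphi$. When $p$ acts in $s$,
it occurs in $\varphi$ or above it. A name older than $\varphi$ can get there only
as an argument of $\varphi$, and arguments stay in the environment. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:tw}]
Arrange the frames created along the path in a tree, with each frame a child of
its caller. The bag of a frame is the set of at most $m$ names in its last
environment. Every edge of the graph lies in a bag. A name originates in one
frame and passes only between callers and callees, so the bags containing it are
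connected. This is a tree decomposition of width less than $m$.

The hypercube of dimension $2d$ contains the $2^d\times2^d$ grid. In the
butterfly with levels $0,\dots,2d+1$, contract the components formed by levels
$0,\dots,d$ and those formed by the remaining levels. The result is
$K_{2^{d+1},2^{d+1}}$. Treewidth does not increase under minors, so it is
unbounded in both families. \qed
\end{proof}

\subsection{Plans}

Fix a nonempty network $N$ and $k\ge|N|$, and put $c=k+3$. All networks below are
built from the text of $N$.

A \emph{marked network} has marks on some of its processes. A process loses its
mark when it acts, and started processes are unmarked. The \emph{weight} of $M$ is
\[\wt M=|M|+k\cdot(\text{number of marks in }M).\]
Weight is additive over parallel composition. Moreover, $\wt M\le k$ if and only
if $M$ is unmarked and $|M|\le k$. We compare nodes by the weights of their
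networks.

\begin{definition}[Plan]
A \emph{plan} for a nonempty marked network $M$ is a tree of marked networks with
root $M$. Nodes lighter than $M$ are leaves, and the edges leaving any other node
are the outcomes of one move. We require:
\begin{description}
\item[(P1)] a leaf is reachable from every node;
\item[(P2)] if a path starts at $v$, and none of its nodes except possibly the
last is lighter than $v$, then at most $c$ processes of $M_v$ act on it.
\end{description}
\end{definition}

For a node $v$ of a tree $T$ of marked networks, let $T_v$ be the subtree at $v$,
with each branch cut at its first node lighter than $v$.

\begin{lemma}[Cutting]\label{lem:cut}
The tree $T_v$ is a plan in each of the following cases:
\begin{enumerate}
\item $T$ is a plan and $v$ is an inner node;
\item $T$ is a schedule of waist at most $k$, with all processes marked at its
root, and $\wt{M_v}>k$.
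\end{enumerate}
\end{lemma}
\begin{proof}
In case 1, (P2) is inherited, and (P1) holds because the leaves of $T$ are lighter
than $v$.

In case 2, a node that is not lighter than $v$ is nonempty, so it has a move. For
(P1), start at any node and use fairness to reach an unmarked node $v'$. Continue
until every process of $M_{v'}$ has acted. Every process alive in this second
segment is one of its participants. So the segment has a node with at most $k$
processes, and that node is lighter than $v$.

For (P2), take such a path and remove its last action. The number of marks never
increases, so every node of the remaining segment has at least $|M_v|$ processes.
Let $j$ processes of $M_v$ not act in this segment. By the bound on the waist,
one of its nodes has at most $j+k$ processes. Thus $|M_v|-j\le k$. The removed
action has at most three participants. \qed
\end{proof}

A \emph{result} of $M$ is a marked network $D$ lighter than $M$, in which each
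process either belongs to $\pr(M)$ or has a name that is not a name of $M$. The
names of $D$ that are not names of $M$ are called \emph{new}. We treat them as
bound: results are identified up to renaming of new names, and these are chosen
apart from all other names under discussion. Thus $M$ has finitely many results.
The leaves of a plan for $M$ are results of $M$. If $D$ is a result of $M$, then
$D\mid R$ is a result of $M\mid R$.

A \emph{task} is a triple $(M,F,E)$, where $F$ is a set of results of $M$ and
$E\in F$ is the \emph{target}. A plan for $M$ \emph{solves} the task if all its
leaves are in $F$ and some leaf is $E$. The \emph{rank} of a solvable task is the
least depth of such a leaf, over all plans that solve it.

\begin{lemma}[Shrinking]\label{lem:shrink}
There is a number $K$, computable from $N$ and $k$, with the following property.
For every solvable task $(M,F,E)$, there are a decomposition $M=M'\mid R$ with
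$|M'|\le K$ and a solvable task $(M',F',E')$ of no greater rank, such that
$(E'\mid R)=E$ and $(D\mid R)\in F$ for every $D\in F'$.
\end{lemma}
\begin{proof}
We first choose $M'$, and then copy a plan onto it.

\smallpar{Types}
Let $\til p$ be a tuple of at most $c$ distinct processes of $M$. Write
$M[\til p]$ for the part of $M$ consisting of these processes, and $M[-\til p]$
for the rest. Let $F[\til p]$ be the set of results $D$ of $M[\til p]$ with
$(D\mid M[-\til p])\in F$, and define $E[\til p]$ in the same way from $\{E\}$.
The \emph{profile} of $\til p$ is
\[\bigl(\til p,\ M[\til p],\ F[\til p],\ E[\til p]\bigr)
\quad\text{up to renaming.}\]
By finiteness, the number of profiles has a computable bound that depends only on
$N$ and $k$.

The \emph{type} of a tuple of length $c$ is its profile. The type of a shorter
tuple is its profile together with the set of types of its extensions by one
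process. The number of types again has a computable bound $\theta$ that does not
depend on the task.

Build a set $Q$ of tuples, starting from the empty tuple. For each $\til q\in Q$
of length less than $c$, add exactly one extension of $\til q$ by one process for
each type that such extensions have. Let $M'$ consist of the processes occurring
in $Q$, and let $R$ be the rest. Then
$|M'|\le K:=\theta+\theta^2+\dots+\theta^c$.

\smallpar{Representatives}
To each tuple $\til p$ we assign a tuple $\til p^*\in Q$ of the same type. The
empty tuple is assigned to itself. For $\til pp$, take the extension of
$\til p^*$ in $Q$ that has the type of $\til pp$. It exists because $\til p$ and
$\til p^*$ have the same type.

Since their profiles agree, some renaming takes the four components for $\til p$
to those for $\til p^*$. Let $\rho_{\til p}$ be its restriction to the names of
$M[\til p]$. This restriction is forced: it takes the $i$th process to the $i$th
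process, and the $j$th name stored by the former to the $j$th name stored by the
latter. Consequently $\rho_{\til pp}$ extends $\rho_{\til p}$. We extend all these
maps by the identity on names that are not names of $M$. They remain injective.

\smallpar{Copying the plan}
Let $T$ be a plan that attains the rank of the task. For a node $v$, list as
$\til p_v$ the processes of $M$ that act on the path to $v$, in order of first
appearance. By (P2) at the root, there are at most $c$ of them. By locality, this
path is a run from $M[\til p_v]$ to some $L_v$, and $M_v=L_v\mid M[-\til p_v]$.
Its image under $\rho_{\til p_v}$ is a run from $M[\til p_v^*]$ to
$L_v^*:=\rho_{\til p_v}(L_v)$.

Let $T'$ have the same shape as $T$, with these images as paths and with
$L_v^*\mid M'[-\til p_v^*]$ at node $v$. The maps extend each other along paths,
and the two children of a conditional have the same tuple. So $T'$ is well
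defined, has root $M'$, and performs one move at each inner node.

Every node of $T'$ weighs $\wt R$ less than in $T$. Hence its leaves are exactly
its nodes lighter than the root, and (P1) holds. The processes counted in (P2) are
the participants of a path that are not started on it. Injective renaming
preserves their number, so $T'$ is a plan.

If $v$ is a leaf, then $L_v\in F[\til p_v]$. Equality of profiles gives
$L_v^*\in F[\til p_v^*]$, which says that the leaf $v$ of $T'$, composed with $R$,
lies in $F$. The same argument applies with $\{E\}$ in place of $F$. Take for $F'$
the set of leaves of $T'$, and for $E'$ the leaf corresponding to a shallowest
occurrence of $E$ in $T$. \qed
\end{proof}

\subsection{Certificates}

A certificate is a program together with the networks that its code manipulates.
It is based on a list $t_1,\dots,t_n$ of tasks whose networks have at most $K$
processes, and on a set $\mathcal L\ni N$ of nonempty unmarked networks with at
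most $k$ processes. Both are taken up to renaming and without repetitions. The
tasks are not assumed to be solvable.

Each listed task $t=(M,F,E)$ has a procedure $X_t$ with parameters $\pr(M)$. It has
one exit $h_D$ for each $D\in F$, whose parameters $\til x_D$ are the processes of
$D$ with new names. Each $L\in\mathcal L$ has a procedure $Y_L$ with parameters
$\pr(L)$ and no exits. We fix representatives and orders of parameters, and
transport them along renamings. The main choreography is $\call{Y_N}{\pr(N)}$.

\emph{Code for a marked network $L$} is defined inductively. It is either a
\emph{stop at $L$}, specified below, or a term
\[\call{X_t}{\pr(M)}\ \m{with}\
  \{\,h_D(\til x_D)\mapsto \text{code for } (D\mid R)\,\}_{D\in F},\]
where $L=M\mid R$ and $t=(M,F,E)$ is listed. The \emph{main line} of the code
follows the handler of the target at each call until it reaches a stop. The bodies
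of a certificate must satisfy three conditions.
\begin{description}
\item[(C1)] The body of $X_t$, for $t=(M,F,E)$, performs a move of $M$. After each
outcome it continues with code for the network reached. Every stop is at some
$D\in F$ and is the term $\call{h_D}{\til x_D}$.
\item[(C2)] If $t=t_i$, then after some outcome the main line calls only
procedures $X_{t_j}$ with $j<i$, and stops at $E$.
\item[(C3)] The body of $Y_L$ performs a move of $L$ with all its processes
marked. After each outcome it continues with code for the network reached. Every
stop is at an unmarked network $L'$. Either $L'$ is empty and the stop is $\nil$,
or $L'\in\mathcal L$ and the stop is $\call{Y_{L'}}{\pr(L')}$.
\end{description}
The processes of $L$ are always in scope in code for $L$, so these conditions
define a program. Marks serve only to select procedures and exits, and generate no
actions.

\begin{lemma}[Soundness]\label{lem:sound}
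The program of a certificate is a choreography for $N$.
\end{lemma}
\begin{proof}
We check that its tree is a schedule. A procedure $Y_L$ is called only from the
main choreography or from the body of some $Y_{L'}$, and it never returns. So only
the latest $Y$-frame and the $X$-frames above it matter.

The following invariant holds. The actions performed so far form a run of $N$
that leads, marks aside, to $L\mid R_1\mid\dots\mid R_d$. Here $L$ is the network
associated with the current code of the top frame, and the $R_i$ are the parts set
aside by the pending calls, all suitably renamed. A move preserves the invariant
by locality. A call splits $L$ as $M\mid R$ and sets $R$ aside. An exit at $D$
resumes code for $D\mid R$. The new names of $D$ were started during the call, so
they are indeed distinct from all names in the networks of the lower frames. Thus
every inner node of the tree performs a move of the network reached.

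By (C2) and induction on $i$, each $X_{t_i}$ has a path to its target exit. The
code remaining in a frame is a finite nest of calls, each of which can therefore
return. So from any node we can finish all pending calls and reach a stop of the
current $Y$-body. That stop is unmarked, so every process alive when this body was
entered has acted. A process alive at the given node either acts on the way to
this stop or is still alive there. In the latter case it acts before the next
$Y$-body stops, which can be brought about in the same way. This is fairness, and
Lemma~\ref{lem:adequacy} applies. \qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $N$ has a schedule of waist at most $k$, then a certificate exists.
\end{lemma}
\begin{proof}
List all solvable tasks with at most $K$ processes, in order of nondecreasing
rank. Let $\mathcal L$ consist of the nonempty networks with at most $k$ processes
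that have a schedule of waist at most $k$. Both are finite up to renaming.

We read each body from a tree $T$ with a threshold $b$.
\begin{itemize}
\item For $X_t$ with $t=(M,F,E)$, let $T$ be a plan attaining the rank of $t$, and
let $b=\wt M$. Let $\pi$ be a shortest path from its root to a leaf $E$.
\item For $Y_L$, let $T$ be a schedule of $L$ of waist at most $k$, with all
processes marked at the root, and let $b=k+1$. There is no path $\pi$ in this case.
\end{itemize}
The body performs the move at the root, and continues at each child $v$ with the
following code for $M_v$.

If $\wt{M_v}<b$, the code is a stop. Otherwise $T_v$ is a plan by
Lemma~\ref{lem:cut}. Choose a leaf $v^+$ of $T_v$, taking the one on $\pi$ if $v$
lies on $\pi$. Then $T_v$ solves the task with network $M_v$, with its own leaves
as results, and with target $M_{v^+}$. Lemma~\ref{lem:shrink} gives
$M_v=M'\mid R$ and a listed task $(M',F',E')$, and the code calls this task. For
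each $D\in F'$, some leaf $v_D$ of $T_v$ carries $D\mid R$, after
$\alpha$-conversion of the names started below $v$. We choose $v_{E'}=v^+$. The
handler for $D$ is the code at $v_D$. This recursion ends because $v_D$ is lighter
than~$v$.

The stops of $X_t$ are leaves of $T$, which gives (C1). After the first edge of
$\pi$, the main line stays on $\pi$ and stops at its end. Each task called on the
way has rank at most the distance from $v$ to $v^+$. Since $v$ is not the root,
this is less than the length of $\pi$, which is the rank of $t$. This gives (C2).

A stop of $Y_L$ has weight at most $k$, so it is unmarked and has at most $k$
processes. The subtree below it is a schedule of waist at most $k$. This gives
(C3). \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Lemma~\ref{lem:adequacy} shows that 1 implies 2, and Lemma~\ref{lem:nec} shows
that 2 implies 3. Assume 3. If $N$ is empty, its choreography is $\nil$. Otherwise
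take $k\ge|N|$ bounding the waist, and apply Lemmas~\ref{lem:complete}
and~\ref{lem:sound}. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:extract}]
We may assume that $N$ is nonempty and, by increasing $k$, that $k\ge|N|$. Compute
$K$. There are finitely many choices of the list of tasks and of $\mathcal L$.
Weight decreases at each nested call, so each procedure has finitely many possible
bodies up to $\alpha$-conversion. Conditions (C1)--(C3) are decidable, so we can
search through all candidates. A certificate is a choreography by
Lemma~\ref{lem:sound}. If there is none, Lemma~\ref{lem:complete} justifies the
negative answer. The last sentence of the theorem follows from
Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Undecidability}

\begin{proof}[Theorem~\ref{thm:undec}]
For part 1, take a deterministic Turing machine with a blank, one-way infinite
tape. Represent the tape by a chain of processes. Each knows its neighbours. Its
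control point records its symbol, whether it is an end of the chain, and the
machine state if the head is there.

In each round a token, sent as a selection, travels from the left end to the
right end. The right end starts a new blank cell and passes it the token, which
then travels back. The token's label carries the finite information needed to
perform one machine step per round. If the machine has halted, a final token makes
all cells terminate.

Exactly one move is available until termination, so the network is lock-free and
has one schedule. If the machine halts, this schedule is finite. Otherwise, the
return trip in round $n$ has more than $n$ participants, all alive throughout it.
By Theorem~\ref{thm:main}, a choreography exists if and only if the machine halts.

For part 2 we adapt Friedman's argument for simple languages~\cite{F76}. Let
$(g_i,g'_i)_{i\in I}$ be an instance of Post's correspondence problem. Process $q$
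calls a procedure that chooses $i$ and sends it to $p$, then either calls itself
or sends $\#$, and finally sends the letters of $g_i$ in reverse. Afterwards $q$
sends $\$$ forever. All messages are selections.

Process $p$ calls a procedure that returns on receiving $\#$. On receiving $i$, it
calls itself and then expects the letters of $g'_i$ in reverse. After the
outermost call, $p$ expects $\$$ and terminates. Whenever it gets a label other
than the expected one, $p$ enters a loop that accepts every label forever.

If the instance has a solution, $p$ can terminate and leave $q$ stuck, so the
network is not lock-free. Otherwise $p$ accepts everything that $q$ sends. The
code of $q$, with $q\to p[l]$ for each $p\oplus l$, is then a choreography for the
network. The instances without a solution are not recursively enumerable. \qed
\end{proof}

\subsection{Tail recursion}

\begin{proof}[Theorem~\ref{thm:tail}]
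The tree of a tail-recursive choreography of width $m$ is a schedule. Every live
process can act later, and frames below the top are never resumed, so all live
processes are in the top frame. Hence all paths are $m$-small, and every run is
below a path for~$\sqsubseteq$.

Conversely, assume the condition for some $k\ge1$, and say \emph{small} for
$k$-small. A move $\mu$ available after a run $w$ is \emph{eligible} if
$w\approx uv$, where no process of $\mu$ acts in $v$, and $ua$ is small for the
outcomes $a$ of $\mu$. For a conditional, the last requirement holds for both
outcomes as soon as $u$ is small. An eligible move stays eligible while other
moves are performed. Let $S$ be the tree that keeps eligible moves in a first-in
first-out queue and always performs the first, stopping if there is none.

\smallpar{$S$ is fair}
Let $p$ be alive after a path $w$. By lock-freedom and the hypothesis, there is a
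small run $z\approx wy$ with $p$ acting in $y$. We extend $w$ to paths $w'$,
maintaining
\[z\approx xy',\qquad w'\approx xs,\qquad s\text{ independent of }y',\]
starting with $x=w$, $y'=y$ and $s$ empty. Then $y'$ is a run after $w'$. Let $\mu$
be the move that $S$ performs after $w'$, and apply Lemma~\ref{lem:comm}. If
$y'\approx ay''$ for an outcome $a$ of $\mu$, follow $a$ and transfer it from $y'$
to $x$. Otherwise follow any outcome and append it to $s$.

Suppose that $y'$ is nonempty. Write $z=uaz'$, where $a$ is the first action
occurrence of $z$ that belongs to $y'$. The actions of $x$ that lie in $z'$ have
been swapped with $a$, so they are independent of it. Hence $w'\approx uv$ with $v$
independent of $a$, and $ua$ is small. The move of $a$ is therefore in the queue,
and $y'$ becomes shorter after finitely many steps. Eventually all of $y$ has been
performed, so $p$ acts.

\smallpar{$S$ keeps few processes alive}
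The count is the familiar one for Strahler numbers~\cite{ELS14}. Fix a path $w$
from the root. By the definition of eligibility, each action occurrence of $w$
belongs to some small $u\sqsubseteq w$.

The actions of a process divide its life into \emph{stages}. An action ends the
current stage of each existing participant, and begins its next stage unless the
participant terminates. Make that next stage a child of the ended one. For a
start, also make the first stage of the started process, if any, a child of the
ended stage. This gives a binary forest with $|N|\le k$ roots. For
$u\sqsubseteq w$, the processes alive after $u$ correspond bijectively to the
stages that are \emph{open} after $u$, meaning begun but not ended.

Keep only the stages open after $w$, which are leaves, and their ancestors. Let
$\ell$ be such a leaf other than a root. Choose a small $u\sqsubseteq w$ containing
the action that begins $\ell$. Then $\ell$ is open after $u$, and all its proper
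ancestors have ended in $u$. At each branching ancestor, follow the other child
down to a leaf. The first stage on this route has begun in $u$, the last has not
ended in $u$, and each begins when its parent ends. So one of them is open after
$u$. The stages found in this way are distinct from each other and from $\ell$.
Hence $\ell$ has at most $k-1$ branching ancestors. The forest thus has at most
$b:=k2^{k-1}$ leaves, and at most $b$ processes are alive after~$w$.

\smallpar{The program}
Consider the marked networks $L$ that have at least one mark and have a schedule
with at most $b$ processes at every node. There are finitely many up to renaming.
Let $d(L)$ be the least depth of an unmarked node in any such schedule, which is
finite by fairness.

Procedure $Z_L$ has parameters $\pr(L)$ and performs the first move of a schedule
attaining $d(L)$. After an outcome leading to $L'$, it stops if $L'$ is empty, and
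calls $Z_{L'}$ if $L'$ has a mark. Otherwise it calls the procedure for $L'$ with
all processes marked. The main choreography treats $N$ in the same way, which is
possible because of~$S$.

Some outcome always lowers $d$ or removes the last mark. So from any node we can
remove all current marks, and then all the marks placed next. The tree of this
tail-recursive program is therefore a schedule of $N$, and
Lemma~\ref{lem:adequacy} applies. \qed
\end{proof}

\end{document}
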